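# Linear Speedup without a Spectral Gap: Sharp Rates for Exact-Diffusion with Network-Independent Learning Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Exact-Diffusion can be run with a learning rate that ignores the network. Its known error bounds, however, deteriorate with the spectral gap, and on a large sparse network they become informative only once the whole network has mixed. This paper determines what the method achieves before that time, for smooth and strongly convex local costs that differ at random. On every connected network with edge weights bounded below, we prove a convergence rate that is uniform in the size and the topology. On vertex-transitive networks, with independent costs satisfying a concentration condition, the error due to heterogeneity decays essentially like the return probability of the random walk. On a $D$-dimensional torus of any size, and on the infinite lattice, it is $O(k^{-D/2})$ after $k$ iterations, and this is sharp. A smaller network-independent learning rate makes this error inversely proportional to the number of nodes within about $k$ hops. No decentralized algorithm can improve on that, apart from logarithms and factors depending on the condition number and the smallest weight.**

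## I. INTRODUCTION

Consider $n\ge2$ nodes that communicate with their neighbors in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}F(x;\xi_i).\tag{1}$$

Node $i$ has access only to stochastic gradients of $f_i$. When the distributions $\mathcal D_i$ differ, D-SGD [2], [3] with a constant learning rate is biased. Exact-Diffusion, also called NIDS or D², removes this bias [4]–[8].

Yuan, Alghunaim and Yuan [1] proved that Exact-Diffusion reaches the accuracy $\alpha\sigma^2/(n\mu)+O(\alpha^2)$ for every learning rate $\alpha\le1/(4L)$. The nodes therefore need no knowledge of the network. The guarantee itself still depends on the network, because the $O(\alpha^2)$ term contains inverse powers of the spectral gap. For the long rings and the learning rate simulated in [1], this term exceeds the initial error. The bounds for accelerated methods [9]–[11] also degenerate as the gap closes.

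Some such dependence is unavoidable when data are placed adversarially. If the two halves of a ring hold different data, a typical node needs order $n$ rounds to hear from the other half. Often, however, the nodes are a sample from a population, as in the experiments of [1]. A node should then benefit from the nodes it has already reached, however large the rest of the network is. This leads to the question studied here: *does a network-independent learning rate give a network-independent convergence rate, with linear speedup in the number of nodes reached so far?*

Several works go beyond the spectral gap. Vogels, Hendrikx and Jaggi [12] introduce an effective number of neighbors for D-SGD, with convergence to its biased fixed point. Averages over the whole spectrum sharpen the gradient-noise terms for D-SGD [13] and gradient tracking [14]. The first-order stationary variance of D-SGD is independent of the topology [15]. Statistical similarity between nodes is exploited for least squares in [16], under conditions involving the gap. The closest precedent for our rates is due to Berthier, Bach and Gaillard [17], who design averaging iterations governed by the spectral dimension.

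Averaging is linear, so each eigenvector can be treated separately. Much the same is true of nested-loop methods that run a long averaging filter between gradient steps. Exact-Diffusion makes one exchange per gradient, and its nonlinear terms couple all eigenvectors. To our knowledge, sharp gap-free rates have not been obtained for such a method.

We make three contributions, all for the unmodified algorithm.

1. On vertex-transitive networks, we bound the error by a sum in which every eigenvalue has weight $1/n$ (Theorem 2). This yields linear speedup in the volume of a ball whose radius is nearly proportional to the number of iterations (Theorem 3).
2. On arbitrary networks, with arbitrary costs placed at random, we obtain a weaker spectral bound that still gives a rate independent of the topology (Theorem 4 and Corollary 1).
3. We prove nearly matching lower bounds, both for Exact-Diffusion and for all decentralized algorithms. We also show that transitivity cannot be dropped from Theorem 2 (Theorem 5).

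Gradient noise adds a separate gap-free term (Theorem 1). Table I illustrates the results.

**TABLE I:** Mean-square error after $k$ communication rounds on a $D$-dimensional torus with exact gradients. Dependence on $D$, $L/\mu$ and the initial condition is suppressed. The first two rows allow any placement of the data. The next two use Assumption 5.

| METHOD | LEARNING RATE | ERROR |
|---|---|---|
| ED/NIDS [1], [5], [7] | $\Theta(1/L)$ | $\exp(-\Omega(k/n^{2/D}))$ |
| Accelerated [9], [10] | network-dependent | $\exp(-\Omega(k/n^{1/D}))$ |
| **ED (Thm. 2)** | $\Theta(1/L)$ | $O(k^{-D/2})$ for all $n$ |
| **ED (Thm. 2)** | $\ln^2k/(\mu k)$ | $O((\ln k/k)^{D})$ for all $n$ |
| **Any method (Thm. 5)** | any | $\Omega(k^{-D})$ for $k\ll n^{1/D}$ |

The proof combines two ideas from partial differential equations. One is Schonbek's Fourier splitting [18]. The other is the use of a Poincaré inequality in the random coefficients, developed in stochastic homogenization by Naddaf and Spencer [19] and Gloria and Otto [20].

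**Notations.** Bold vectors stack one block per node, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$. We write $\mathbf f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf x^\star=\mathbf 1\otimes x^\star$, where $x^\star$ solves (1). For the mixing matrix $W=[w_{ij}]$, let $\mathbf W=W\otimes I_d$, $\mathbf B=(\mathbf I-\mathbf W)^{1/2}$ and $\|\mathbf x\|^2_{\mathbf W}=\langle\mathbf x,\mathbf W\mathbf x\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. DECENTRALIZED STOCHASTIC METHOD

### A. Exact-Diffusion

Starting from $\boldsymbol\psi^0=\mathbf x^0=\mathbf 1\otimes x^0$ with $x^0$ deterministic, the method iterates

$$\boldsymbol\psi^{k+1}=\mathbf x^k-\alpha\big(\nabla\mathbf f(\mathbf x^k)+\mathbf s^k\big),\qquad \mathbf x^{k+1}=\mathbf W(\boldsymbol\psi^{k+1}+\mathbf x^k-\boldsymbol\psi^k),\tag{2}$$

where $\mathbf s^k$ is the gradient noise.

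### B. Assumptions

Assumptions 1–3 and the condition $0<\alpha\le1/L$ hold throughout.

**Assumption 1** (COMBINATION MATRIX). *$W$ is symmetric, positive semidefinite and doubly stochastic, and its graph is connected.*

Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n\le1$ be the eigenvalues of $I-W$. Let $\mathbf P_\epsilon$ be the orthogonal projector onto the eigenspaces of $\mathbf I-\mathbf W$ with eigenvalue less than $\epsilon$. In place of the gap $\gamma_2$, we use

$$N(\epsilon)=\frac1n\#\{i\ge2:\gamma_i<\epsilon\},\qquad S(\epsilon)=\frac1n\sum_{i\ge2}\min\Big\{1,\frac\epsilon{\gamma_i}\Big\}.$$

The smallest positive off-diagonal weight is denoted by $\underline w$. The network is *vertex-transitive* if the permutations commuting with $W$ can take any node to any other. Rings, tori, hypercubes and undirected exponential graphs, with their usual weights, are examples. On such a network, $\mathrm{vol}(r)$ is the number of nodes within $r$ hops of a given node.

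**Assumption 2** (COST FUNCTIONS). *Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We set $\kappa=L/\mu$.*

**Assumption 3** (GRADIENT NOISE). *Given the costs and all earlier samples, $s_1^k,\dots,s_n^k$ are independent, have mean zero, and have second moments at most $\sigma^2$.*

We use two models of heterogeneity. The second is a special case of the first.

**Assumption 4** (RANDOM PLACEMENT). *The joint law of $(f_1,\dots,f_n)$ is invariant under permutations.*

This covers i.i.d. costs, and also any fixed list of costs assigned to the nodes in random order.

**Assumption 5** (REGULAR POPULATION). *We have $f_i=\Phi(\cdot\,;\theta_i)$ for i.i.d. Euclidean parameters $\theta_i$. Their law satisfies the Poincaré inequality $\operatorname{Var}h(\theta_1)\le\mathbb E\|\nabla h(\theta_1)\|^2$ for smooth Lipschitz $h$. Moreover, for all $x,\theta,\theta'$,*

$$\|\nabla\Phi(x;\theta)-\nabla\Phi(x;\theta')\|\le\frac\zeta{\sqrt d}\|\theta-\theta'\|.$$

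After rescaling, Gaussian and log-concave parameters qualify. An example is regularized logistic regression with Gaussian features and Gaussian perturbations of the label parameter, the model simulated in [1]. Discrete populations and quadratics with random Hessians fall under Assumption 4 only.

The Poincaré inequality passes to product measures with the same constant [21]. Hence every real $M$-Lipschitz function $h$ satisfies

$$\operatorname{Var}h(\theta_1,\dots,\theta_n)\le M^2.\tag{3}$$

Expectations below include the randomness of the costs. Define

$$\zeta_\star^2=\frac1n\mathbb E\|\nabla\mathbf f(\mathbf x^\star)\|^2,\qquad R^2=\mathbb E\|x^0-x^\star\|^2,\qquad M_0=\frac{\zeta_\star^2+L^2R^2}{\mu^2},\qquad \tau_k=\frac k{\alpha L}.$$

We assume $M_0<\infty$, which is automatic under Assumption 5.

## III. STABILITY ANALYSIS OF EXACT-DIFFUSION

### A. Primal-dual form

As in [1], [7], set $\mathbf y^0=0$ and rewrite the second equation of (2) as

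$$\mathbf v^{k+1}=\boldsymbol\psi^{k+1}-\mathbf B\mathbf y^k,\qquad\mathbf x^{k+1}=\mathbf W\mathbf v^{k+1},\qquad\mathbf y^{k+1}=\mathbf y^k+\mathbf B\mathbf v^{k+1}.\tag{4}$$

The blocks of $\mathbf y^k$ sum to zero. Expanding squares gives the identity behind [1, Theorem 1]:

$$\|\mathbf v^{k+1}\|_{\mathbf W}^2+\|\mathbf y^{k+1}\|^2=\|\boldsymbol\psi^{k+1}\|^2+\|\mathbf y^k\|^2_{\mathbf W}.\tag{5}$$

Thus the linear map $\mathcal T:(\boldsymbol\psi^{k+1},\mathbf y^k)\mapsto(\mathbf x^{k+1},\mathbf y^{k+1})$ has norm at most one.

We also use three standard inequalities [22]. For $\boldsymbol\delta=\mathbf x-\mathbf x'$ and $\mathbf q=\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf x')$,

$$\mu\|\boldsymbol\delta\|^2\le\langle\mathbf q,\boldsymbol\delta\rangle,\qquad\|\mathbf q\|^2\le L\langle\mathbf q,\boldsymbol\delta\rangle,\qquad\|\boldsymbol\delta-\alpha\mathbf q\|\le(1-\alpha\mu)\|\boldsymbol\delta\|.\tag{6}$$

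### B. Stability under perturbations

**Lemma 1** (GRADIENT ERRORS). *Apply one step to $(\mathbf x,\mathbf y)$ with gradient $\nabla\mathbf f(\mathbf x)$, and one step to $(\mathbf x',\mathbf y')$ with gradient $\nabla\mathbf f(\mathbf x')+\mathbf e$. The squared distance between the two pairs increases by at most $(\alpha/\mu)\|\mathbf e\|^2$.*

*Proof:* By (6), $\|\boldsymbol\psi-\boldsymbol\psi'\|\le(1-\alpha\mu)\|\mathbf x-\mathbf x'\|+\alpha\mu(\|\mathbf e\|/\mu)$. Use convexity of the square and $\|\mathcal T\|\le1$. ■

Let $(\hat{\mathbf x}^k,\hat{\mathbf y}^k)$ be the run with the same costs and no gradient noise, and set

$$\mathcal E_k=\frac1n\mathbb E\|\hat{\mathbf x}^k-\mathbf x^\star\|^2.$$

**Theorem 1** (EFFECT OF NOISE). *For every $K\ge1$,*

$$\bar{\mathcal E}_K\triangleq\frac1{nK}\sum_{k=K}^{2K-1}\mathbb E\|\mathbf x^k-\mathbf x^\star\|^2\le2\sup_{k\ge K}\mathcal E_k+\frac{16\alpha\sigma^2}\mu\Big(\frac1n+S(\alpha L)\Big).\tag{7}$$

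*Proof:* See Appendix I. ■

**Remark 1.** On a fixed network, the last term is $O(\alpha\sigma^2/(n\mu))+O(\alpha^2)$, as in [1]. It remains bounded as $\gamma_2\to0$, and $(1/n+S(\alpha L))^{-1}$ acts as an effective number of neighbors in the sense of [12]. The main task is to bound $\mathcal E_k$. Sections IV–VI treat the noiseless run and omit the hats. Each upper bound there is proved for a nonincreasing majorant of $\mathcal E_k$, so it can be inserted in (7). ■

## IV. LINEAR SPEEDUP ANALYSIS ON VERTEX-TRANSITIVE NETWORKS

### A. An energy inequality at every spectral scale

The usual Lyapunov function contains the distance to the dual solution, which involves the pseudoinverse of $\mathbf B$. We work instead with the heterogeneity that has not yet been corrected:

$$\mathbf u^k=\nabla\mathbf f(\mathbf x^\star)+\frac1\alpha\mathbf B\mathbf y^k.$$

Its blocks sum to zero. The next lemma says that the method converges as if the gap were $\epsilon$, up to the part of $\mathbf u^k$ that lies below $\epsilon$ in the spectrum. The energy in its proof is a discrete relative of the storage function in [23, Lemma 2].

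**Lemma 2** (SPECTRAL SPLITTING). *There is a nonincreasing sequence $U_k\ge\mathcal E_k$ with $U_0\le27M_0$ such that, for all $k$ and all $0<\epsilon\le\epsilon_0\triangleq\alpha^2\mu L$,*

$$U_{k+1}\le(1-\rho_\epsilon)U_k+\rho_\epsilon\frac{18}{n\mu^2}\mathbb E\|\mathbf P_\epsilon\mathbf u^k\|^2,\qquad\rho_\epsilon=\frac\epsilon{60\alpha L}.\tag{8}$$

*Proof:* Write $a=\alpha\mu\le1$, and set

$$\mathbf g^k=\nabla\mathbf f(\mathbf x^k),\quad\tilde{\mathbf x}^k=\mathbf x^k-\mathbf x^\star,\quad\mathbf p^k=-\alpha\mathbf g^k-\mathbf B\mathbf y^k,\quad\boldsymbol\Delta^k=\mathbf x^{k+1}-\mathbf x^k.$$

We suppress the index $k$ and write $+$ for $k+1$. By (4),

$$\mathbf x^+=\mathbf W(\mathbf x+\mathbf p),\qquad\boldsymbol\Delta=\mathbf p-\mathbf B^2(\mathbf x+\mathbf p),\qquad\mathbf p^+=\boldsymbol\Delta-\alpha(\mathbf g^+-\mathbf g).\tag{9}$$

Define

$$H=\|\mathbf p\|^2+\|\mathbf B\mathbf x\|^2,\qquad G=\mathbf f(\mathbf x^\star)-\mathbf f(\mathbf x)+\langle\mathbf g,\tilde{\mathbf x}\rangle,$$

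$$\Lambda=\alpha G+\langle\mathbf p,\tilde{\mathbf x}\rangle,\qquad V=\Lambda+\frac2aH.$$

We have $\frac\mu2\|\tilde{\mathbf x}\|^2\le G\le\frac L2\|\tilde{\mathbf x}\|^2$ and $|\langle\mathbf p,\tilde{\mathbf x}\rangle|\le\frac a4\|\tilde{\mathbf x}\|^2+\frac1a\|\mathbf p\|^2$. Therefore

$$\frac a4\|\tilde{\mathbf x}\|^2+\frac1aH\le V\le\frac{3\alpha}2G+\frac3aH.\tag{10}$$

*Step 1: dissipation.* Since $\boldsymbol\Delta=\mathbf W\mathbf p-\mathbf B^2\mathbf x$, expansion gives

$$\|\boldsymbol\Delta\|^2+\|\mathbf B(\mathbf x+\mathbf p)\|_{\mathbf W}^2=\|\mathbf p\|_{\mathbf W}^2+\|\mathbf B\mathbf x\|^2.$$

By (9) and (6), $\|\mathbf B\mathbf x^+\|^2\le\|\mathbf B(\mathbf x+\mathbf p)\|^2_{\mathbf W}$ and $\|\mathbf p^+\|^2\le(1-a)\|\boldsymbol\Delta\|^2$. Hence

$$H^+\le H-a\|\boldsymbol\Delta\|^2-\|\mathbf B\mathbf p\|^2.$$

Next, (9), convexity and $\mathbf B\mathbf x^\star=0$ give

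$$\begin{aligned}\Lambda^+-\Lambda&=\alpha\big[\mathbf f(\mathbf x)+\langle\mathbf g,\boldsymbol\Delta\rangle-\mathbf f(\mathbf x^+)\big]+\|\boldsymbol\Delta\|^2-\langle\mathbf B(\mathbf x+\mathbf p),\mathbf B\mathbf x\rangle\\&\le\|\boldsymbol\Delta\|^2-\tfrac12\|\mathbf B\mathbf x\|^2+\tfrac12\|\mathbf B\mathbf p\|^2.\end{aligned}$$

Combining the two estimates yields

$$V^+\le V-\tfrac12\big(\|\boldsymbol\Delta\|^2+\|\mathbf B\mathbf x\|^2+\|\mathbf B\mathbf p\|^2\big)\le V-\tfrac18H.\tag{11}$$

The last inequality uses $\|\mathbf p\|\le\|\boldsymbol\Delta\|+\|\mathbf B\mathbf x\|+\|\mathbf B\mathbf p\|$, which follows from (9).

*Step 2: splitting.* Let $\mathbf q=\mathbf g-\nabla\mathbf f(\mathbf x^\star)=-\mathbf u-\mathbf p/\alpha$ and $Q=\langle\mathbf q,\tilde{\mathbf x}\rangle$. Convexity gives $G\le Q$. Splitting the inner product and using (6),

$$Q\le\|\mathbf P_\epsilon\mathbf q\|\|\tilde{\mathbf x}\|+\|\mathbf q\|\|(\mathbf I-\mathbf P_\epsilon)\tilde{\mathbf x}\|\le\sqrt Q\Big(\frac{\|\mathbf P_\epsilon\mathbf u\|}{\sqrt\mu}+\frac{\|\mathbf p\|}{\alpha\sqrt\mu}+\sqrt{\frac L\epsilon}\,\|\mathbf B\mathbf x\|\Big).$$

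Since $1/(\alpha^2\mu)\le L/\epsilon$, we get $Q\le\frac3\mu\|\mathbf P_\epsilon\mathbf u\|^2+\frac{3L}\epsilon H$. Then (10) gives

$$V\le\frac{9\alpha}{2\mu}\|\mathbf P_\epsilon\mathbf u\|^2+\frac{15\alpha L}{2\epsilon}H.\tag{12}$$

Set $U_k=4\,\mathbb EV^k/(an)$. Eliminating $H$ between (11) and (12) proves (8). Finally, $\mathbb EH^0\le2\alpha^2n(\zeta_\star^2+L^2R^2)$, so (10) gives $U_0\le3\kappa R^2+24M_0\le27M_0$. ■

For $\epsilon\le\gamma_2$ we have $\mathbf P_\epsilon\mathbf u^k=0$, and (8) gives linear convergence on each fixed network. For a gap-free bound, we lower $\epsilon$ as the run proceeds. This schedule is used only in the analysis.

**Lemma 3** (SUMMING OVER SCALES). *Suppose that a function $\Gamma\ge0$ satisfies*

$$\frac1{n\mu^2}\mathbb E\|\mathbf P_\epsilon\mathbf u^k\|^2\le(1+\epsilon\tau_k)\,\Gamma(\epsilon)\qquad\text{for all }k\ge0,\ \epsilon>0.\tag{13}$$

*Then, for $k\ge1$,*

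$$U_k\le CM_0e^{-c\alpha\mu k}+C\sum_{j\ge0}e^{-c2^j/(j+1)^2}\,\Gamma(2^j/\tau_k).$$

*Proof:* If $\alpha\mu k<1$, use $U_k\le U_0$. Otherwise let $J=\lfloor\log_2(\alpha\mu k)\rfloor$. For $0\le j\le J$, the threshold $\epsilon^{(j)}=2^j/\tau_k$ is at most $\epsilon_0$, and its rate in (8) is $\rho_j=2^j/(60k)\le1/60$.

Divide the first $k$ iterations into consecutive stages labelled $J,J-1,\dots,0$. Stage $j<J$ has length $k_j=\lfloor k/(4(j+1)^2)\rfloor$. Stage $J$ has the remaining length $k_J\ge k/2$.

Apply (8) with threshold $\epsilon^{(j)}$ during stage $j$. This stage takes a value $U$ to at most $q_jU+A_j$, where

$$q_j=(1-\rho_j)^{k_j}\le1,\qquad A_j=18(1+2^j)\,\Gamma(2^j/\tau_k).$$

Consequently $U_k\le q_JU_0+A_0+\sum_{j=1}^Jq_{j-1}A_j$. Here $q_J\le e^{-\alpha\mu k/240}$ and $q_{j-1}\le2e^{-2^j/(480j^2)}$. Absorbing $1+2^j$ into the exponential completes the proof. ■

### B. The slow modes stay small

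Initially the heterogeneity is spread evenly over the eigenvectors. Indeed, suppose that the blocks of $\mathbf b$ are exchangeable and sum to zero. The matrix $[\mathbb E\langle b_i,b_j\rangle]$ is then a multiple of $I-\frac1n\mathbf 1\mathbf 1^T$. Hence, for any function $h$,

$$\mathbb E\|h(\mathbf B^2)\mathbf b\|^2=\frac{\mathbb E\|\mathbf b\|^2}{n-1}\sum_{i\ge2}h(\gamma_i)^2.\tag{14}$$

Under Assumption 4 this applies to $\nabla\mathbf f(\mathbf x^\star)$ and gives

$$\mathbb E\|\mathbf P_\epsilon\mathbf u^k\|^2\le4n\zeta_\star^2N(\epsilon)+\frac{2\epsilon}{\alpha^2}\mathbb E\|\mathbf P_\epsilon\mathbf y^k\|^2.\tag{15}$$

The difficulty is that nonlinear gradients can move energy from the many fast modes into the few slow ones. The next lemma limits this transfer.

**Lemma 4** (ENERGY IN THE SLOW MODES). *On a vertex-transitive network, under Assumption 5, condition (13) holds with $\Gamma(\epsilon)=12\kappa\zeta^2N(\epsilon)/\mu^2$.*

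*Proof:* View $\mathbf y^k$ as a function of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. The run with parameters $\boldsymbol\theta'$ is a run with parameters $\boldsymbol\theta$ and gradient errors of norm at most $\zeta d^{-1/2}\|\boldsymbol\theta-\boldsymbol\theta'\|$. Lemma 1 therefore gives

$$\|\mathbf y^k(\boldsymbol\theta)-\mathbf y^k(\boldsymbol\theta')\|^2\le\frac{\alpha k\zeta^2}{\mu d}\|\boldsymbol\theta-\boldsymbol\theta'\|^2.$$

A permutation that commutes with $W$ also commutes with $(I-W)^{1/2}$, and it preserves the law of $\boldsymbol\theta$. By transitivity, all blocks of $\mathbb E\mathbf y^k$ are equal. They sum to zero, so $\mathbb E\mathbf y^k=0$.

In an orthonormal eigenbasis, $\mathbf P_\epsilon\mathbf y^k$ has at most $dnN(\epsilon)$ nonzero coordinates. Applying (3) to each of them gives

$$\mathbb E\|\mathbf P_\epsilon\mathbf y^k\|^2\le nN(\epsilon)\,\frac{\alpha k\zeta^2}\mu.\tag{16}$$

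It remains to bound $\zeta_\star$. Let $x^\circ$ be the population minimizer, defined by $\mathbb E\nabla f_1(x^\circ)=0$. By (3), $\mathbb E\|\nabla f_i(x^\circ)\|^2\le\zeta^2$. Independence and strong convexity give

$$\mu^2\,\mathbb E\|x^\star-x^\circ\|^2\le\mathbb E\|\nabla f(x^\circ)\|^2\le\zeta^2/n.\tag{17}$$

By (6),

$$\frac1n\sum_i\|\nabla f_i(x^\circ)-\nabla f_i(x^\star)\|^2\le L\langle\nabla f(x^\circ),x^\circ-x^\star\rangle\le\kappa\|\nabla f(x^\circ)\|^2.$$

Thus $\zeta_\star^2\le2\zeta^2+2\kappa\zeta^2/n\le3\kappa\zeta^2$. Insert this and (16) in (15), and note that $k/(\alpha\mu)=\kappa\tau_k$. ■

### C. Convergence and linear speedup

**Theorem 2** (CONVERGENCE WITHOUT A SPECTRAL GAP). *On a vertex-transitive network, under Assumption 5, for every $\alpha\le1/L$ and $k\ge1$,*

$$\mathcal E_k\le CM_0e^{-c\alpha\mu k}+\frac{C\kappa\zeta^2}{\mu^2}\cdot\frac1n\sum_{i=2}^n\exp\Big(-\frac{c\,\gamma_i\tau_k}{\ln^2(e+\gamma_i\tau_k)}\Big).\tag{18}$$

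*Proof:* Combine Lemmas 3 and 4 and exchange the sums over $j$ and $i$. The eigenvalue $\gamma_i$ is counted only when $2^j>s\triangleq\gamma_i\tau_k$. For those $j$ we have $2^j/(j+1)^2\ge cs/\ln^2(e+s)$. Use half of each exponent for this bound and the other half to sum over $j$. ■

By symmetry, $\mathcal E_k$ is also the mean-square error of each individual node. Apart from the logarithm, the average in (18) is the return probability, minus $1/n$, of the continuous-time random walk at time $c\tau_k$.

**Remark 2** (TORI AND THE INFINITE LATTICE). Take the torus $\mathbb Z_m^D$ with self-weight $1/2$ and edge weights $1/(4D)$. The eigenvalues of $I-W$ are $D^{-1}\sum_{l=1}^D\sin^2(\pi z_l/m)$ for $z\in\mathbb Z_m^D$. Hence $N(\epsilon)\le C_D\epsilon^{D/2}$, and for every $m$,

$$\mathcal E_k\le CM_0e^{-c\alpha\mu k}+C_D\frac{\kappa\zeta^2}{\mu^2}\Big(\frac{\alpha L}k\Big)^{D/2}.$$

This is $O(k^{-D/2})$ for $\alpha=1/L$. For a horizon $K$ and $\alpha=\ln^2K/(\mu K)\le1/L$, it is $O((\ln K/K)^D)$. Neither learning rate uses $n$, $D$ or $\gamma_2$.

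A node's $k$-th iterate depends only on the costs within $k$ hops. Letting $m\to\infty$ and using (17) therefore gives the same rates on $\mathbb Z^D$, which has no spectral gap. There every node converges to the population minimizer $x^\circ$. ■

To express the speedup geometrically, we use two eigenvalue counts of the type proved by Lyons and Oveis Gharan [24].

**Lemma 5** (COUNTING SLOW MODES). *On a vertex-transitive network, $N(\epsilon)\le4/\mathrm{vol}\big(\sqrt{\underline w/(2\epsilon)}\big)$. On every network, $N(\epsilon)\le4\sqrt{\epsilon/\underline w}$.*

*Proof:* See Appendix II. ■

**Theorem 3** (LINEAR SPEEDUP IN THE NUMBER OF NODES REACHED). *In the setting of Theorem 2, let $\ell\ge1$, $K\ge\kappa\ell$ and $\alpha=\ell/(\mu K)$. Then*

$$\mathcal E_K\le27M_0e^{-\ell/60}+\frac{C\kappa\ell\,\zeta^2}{\mu^2\,\mathrm{vol}(r_K)},\qquad r_K=\frac K\ell\sqrt{\frac{\underline w}{2\kappa}}.\tag{19}$$

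*Proof:* Iterate (8) with $\epsilon=\epsilon_0=\kappa\ell^2/K^2$. Then $\rho_\epsilon K=\ell/60$, and $\epsilon\tau_k\le\ell$ for $k\le K$. Lemma 4 gives

$$U_K\le e^{-\ell/60}U_0+216(1+\ell)\,\kappa\zeta^2N(\epsilon_0)/\mu^2.$$

Apply Lemma 5. ■

**Remark 3** (NETWORK INDEPENDENCE). The learning rate in Theorem 3 depends only on $\mu$, the horizon, and $\ell$, which is logarithmic in the desired accuracy. Up to the factor $C\kappa\ell$, the second term in (19) is the error bound (17) for a server that holds the costs of all nodes within distance $r_K$. This radius grows almost linearly in $K$, whereas plain gossip on a lattice averages over a radius of order $\sqrt K$. ■

## V. CONVERGENCE ANALYSIS ON ARBITRARY NETWORKS

Lemmas 2 and 3 use no symmetry. Only Lemma 4 needs a replacement.

**Theorem 4** (RANDOMLY PLACED COSTS). *On every network, under Assumption 4, for every $\alpha\le1/L$ and $k\ge1$,*

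$$\mathcal E_k\le CM_0e^{-c\alpha\mu k}+C\kappa^3M_0\,S(\alpha L/k).\tag{20}$$

*Proof:* By conditioning, it suffices to treat a fixed list of costs in uniformly random order. Then $f$ and $x^\star$ are deterministic. So is the centralized gradient descent sequence $z^{t+1}=z^t-\alpha\nabla f(z^t)$ with $z^0=x^0$. By (6), $\sum_t\|z^{t+1}-z^t\|\le\kappa R$. Set

$$\mathbf z^t=\mathbf 1\otimes z^t,\qquad\mathbf b^t=\nabla\mathbf f(\mathbf z^t)-\mathbf 1\otimes\nabla f(z^t),\qquad\zeta_1=\zeta_\star+\kappa LR.$$

We have $\|\mathbf b^{t+1}-\mathbf b^t\|\le\sqrt nL\|z^{t+1}-z^t\|$ and $\mathbf b^t\to\nabla\mathbf f(\mathbf x^\star)$. Therefore

$$\|\mathbf b^t\|\le\sqrt n\,\zeta_1,\qquad\|\mathbf b^0\|+\sum_t\|\mathbf b^{t+1}-\mathbf b^t\|\le2\sqrt n\,\zeta_1.\tag{21}$$

Let $\boldsymbol\eta^t=-\alpha\mathbf B^\dagger(\mathbf I-\mathbf P_\epsilon)\mathbf b^t$, where $\dagger$ denotes the pseudoinverse. One step of (4) with gradient $\nabla\mathbf f(\mathbf z^t)-\mathbf P_\epsilon\mathbf b^t$ takes $(\mathbf z^t,\boldsymbol\eta^t)$ to $(\mathbf z^{t+1},\boldsymbol\eta^t)$.

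Write $\|\cdot\|_{\rm rms}=(\mathbb E\|\cdot\|^2)^{1/2}$ and $e_t=\|(\mathbf x^t-\mathbf z^t,\mathbf y^t-\boldsymbol\eta^t)\|_{\rm rms}$. Lemma 1 gives

$$e_{t+1}\le\Big(e_t^2+\frac\alpha\mu\|\mathbf P_\epsilon\mathbf b^t\|_{\rm rms}^2\Big)^{1/2}+\|\boldsymbol\eta^{t+1}-\boldsymbol\eta^t\|_{\rm rms}.$$

By induction,

$$e_k\le\|\boldsymbol\eta^0\|_{\rm rms}+\sum_{t<k}\|\boldsymbol\eta^{t+1}-\boldsymbol\eta^t\|_{\rm rms}+\Big(\frac\alpha\mu\sum_{t<k}\|\mathbf P_\epsilon\mathbf b^t\|_{\rm rms}^2\Big)^{1/2}.$$

Identity (14) applies to each $\mathbf b^t$ and to each difference $\mathbf b^{t+1}-\mathbf b^t$. Using (21) and $\mathbf P_\epsilon\boldsymbol\eta^k=0$, we obtain

$$\mathbb E\|\mathbf P_\epsilon\mathbf y^k\|^2\le e_k^2\le16\alpha^2\zeta_1^2\sum_{\gamma_i\ge\epsilon}\frac1{\gamma_i}+\frac{4\alpha k}\mu\zeta_1^2\,nN(\epsilon).$$

By (15), condition (13) holds with $\Gamma=32\kappa\zeta_1^2S/\mu^2\le64\kappa^3M_0S$. Since $S(2^j\epsilon)\le2^jS(\epsilon)$, Lemma 3 yields (20). ■

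**Corollary 1** (A NETWORK-INDEPENDENT RATE). *Under Assumption 4, stochastic Exact-Diffusion satisfies, on every network,*

$$\bar{\mathcal E}_K\le\frac{16\alpha\sigma^2}{n\mu}+CM_0e^{-c\alpha\mu K}+C\sqrt{\frac{\alpha L}{\underline w}}\Big(\frac{\alpha\sigma^2}\mu+\frac{\kappa^3M_0}{\sqrt K}\Big).$$

*Proof:* Lemma 5 gives $S(\epsilon)=\int_0^1N(\epsilon/t)\,dt\le8\sqrt{\epsilon/\underline w}$. Combine (7) and (20). ■

**Remark 4.** With lazy Metropolis weights and bounded degrees, $\underline w$ is bounded below. The number of iterations needed for a given accuracy is then bounded independently of the size and shape of the network.

Now take $\alpha=\ln^2K/(\mu K)$ on a torus with $K\le n^{1/D}$. For $D\le2$, (7) and (20) already give $\bar{\mathcal E}_K=O(K^{-D})$ up to logarithms, with gradient noise and under Assumption 4 alone. For $D\ge3$, both (20) and the noise term stop at order $K^{-2}$. In those dimensions, our rate $K^{-D}$ uses Theorem 2 and concerns the error due to heterogeneity. ■

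## VI. LOWER BOUNDS

Consider $x^0=0$ and

$$f_i(x)=\frac\mu2\|x\|^2-\frac\zeta{\sqrt d}\langle\theta_i,x\rangle,\qquad\theta_i\sim\mathcal N(\theta^\circ,I_d)\ \text{ independently}.\tag{22}$$

Assumption 5 holds for every $\theta^\circ$. If $\theta^\circ\sim\mathcal N(0,I_d)$, the average value of $M_0$ is at most $C\kappa^2\zeta^2/\mu^2$.

A *$K$-round algorithm* is any procedure in which a node's output depends only on the costs within $K$ hops and on independent randomness. It may know the network, send arbitrary messages, and perform unlimited local computation.

**Theorem 5** (SHARPNESS).

*(a) On every network, Exact-Diffusion applied to (22) satisfies, for $k\ge4/(\alpha\mu)$,*

$$\mathcal E_k\ge\frac{\zeta^2}{4\mu^2}\Big(\frac1n\sum_{i=2}^ne^{-6\kappa\gamma_i\tau_k}-e^{-3\alpha\mu k/4}\Big).$$

*(b) Suppose that the network is vertex-transitive and $\mathrm{vol}(K)\le n/2$. On (22) with $\theta^\circ\sim\mathcal N(0,I_d)$, every $K$-round algorithm has mean-square error at least $\zeta^2/(8\mu^2\mathrm{vol}(K))$ at every node.*

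*(c) Without vertex-transitivity, (18) fails for every choice of the constants $c,C$.*

*Proof:* (a) Let $a=\alpha\mu$. Take a unit eigenvector of $I-W$ with eigenvalue $0<\gamma\le a^2/8$, and put $\lambda=1-\gamma\ge7/8$. By (9), the corresponding component $X^k\in\mathbb R^d$ of $\mathbf x^k-\mathbf x^\star$ satisfies

$$X^0=0,\qquad X^1=\lambda\alpha\beta,\qquad X^{k+1}=\lambda\big((2-a)X^k-(1-a)X^{k-1}\big),$$

where $\mathbb E\|\beta\|^2=\zeta^2$. At $z=1-s$, the characteristic polynomial equals $\gamma(1-s)^2-\lambda s(a-s)$. It is positive at $s=0$, negative at $s=2\gamma/a$ and at $s=a/2$, and nonnegative at $s=a$. Its roots therefore satisfy

$$1-a\le z_-<1-a/2,\qquad1-a/4\le1-2\gamma/a<z_+<1.$$

In particular, $z_+-z_-\le a$ and $z_-/z_+\le1-a/4$. For $k\ge4/a$,

$$\|X^k\|=\lambda\alpha\|\beta\|\frac{z_+^k-z_-^k}{z_+-z_-}\ge\frac{\|\beta\|}{2\mu}e^{-3\gamma k/a}.$$

Square, take expectations, and sum over these modes, noting that $k/a=\kappa\tau_k$. Every omitted mode $i\ge2$ has $e^{-6\gamma_ik/a}\le e^{-3ak/4}$.

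(b) Here $x^\star=\frac\zeta{\mu\sqrt d}\cdot\frac1n\sum_i\theta_i$. A node observes at most $v=\mathrm{vol}(K)$ parameters. Given these, $\theta^\circ$ has covariance $I_d/(v+1)$. Given these and $\theta^\circ$, the conditional mean of $\frac1n\sum_i\theta_i$ is $(1-v/n)\theta^\circ$ plus an observed term. By the law of total variance, every estimator has error at least

$$\frac{\zeta^2}{\mu^2}\cdot\frac{(1-v/n)^2}{v+1}\ge\frac{\zeta^2}{8\mu^2v}.$$

(c) See Appendix III. ■

**Remark 5** (OPTIMALITY). Part (a) matches (18) eigenvalue by eigenvalue, up to constants, factors of $\kappa$, the logarithm in the exponent, and a term that decays geometrically at a network-independent rate. On $\mathbb Z^D$ with a fixed learning rate, the worst-case rate is thus exactly $\Theta(k^{-D/2})$.

Part (b) shows that Theorem 3 is nearly optimal on every vertex-transitive network. The loss is a factor $O(\kappa\ell)$ in accuracy and a factor $O(\ell\sqrt{\kappa/\underline w})$ in rounds, together with the requirement $K\ge\kappa\ell$. ■

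## VII. CONCLUSION

For randomly placed costs, the network-independent learning rates of Exact-Diffusion give convergence rates that do not involve the spectral gap. On vertex-transitive networks with a regular population, the method removes heterogeneity nearly as fast as information can travel.

We do not know whether Theorem 2 holds for all i.i.d. costs with finite gradient variance. On general networks, Theorem 5(c) rules out (18), but we have not shown that (20) is best possible. The absolute constants and the powers of $\kappa$ have not been optimized.

## APPENDIX I: PROOF OF THEOREM 1

Let $\mathbf P=\mathbf P_{\alpha L}$. Starting from zero, define an auxiliary process driven by the fast part of the noise:

$$(\boldsymbol\chi^{k+1},\boldsymbol\eta^{k+1})=\mathcal T\big(\boldsymbol\chi^k-\alpha(\mathbf I-\mathbf P)\mathbf s^k,\ \boldsymbol\eta^k\big).$$

By Assumption 3, the component of $\mathbf s^k$ along any unit eigenvector of $W$ has conditional mean zero and second moment at most $\sigma^2$.

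Fix a mode with $\gamma_i\ge\alpha L$ and put $\lambda=1-\gamma_i$. Let $\chi^k=\lambda v^k$ and $\eta^k$ be the components of the auxiliary process in this mode, with $v^k$ as in (4) and $v^0=0$. By (5), the quantity $Z_k=\lambda\|v^k\|^2+\|\eta^k\|^2$ satisfies $\mathbb EZ_{k+1}\le\lambda\mathbb EZ_k+\alpha^2\sigma^2$. Since $\|\chi^k\|^2\le Z_k$,

$$\mathbb E\|\boldsymbol\chi^k\|^2\le\alpha^2\sigma^2\sum_{\gamma_i\ge\alpha L}\frac1{\gamma_i}.\tag{23}$$

Now set

$$\boldsymbol\delta=\mathbf x-\hat{\mathbf x},\qquad\mathbf r=\boldsymbol\delta-\boldsymbol\chi,\qquad\boldsymbol\omega=\mathbf y-\hat{\mathbf y}-\boldsymbol\eta,\qquad\mathbf q=\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\hat{\mathbf x}).$$

By linearity, $(\mathbf r^+,\boldsymbol\omega^+)=\mathcal T(\mathbf r-\alpha\mathbf q-\alpha\mathbf P\mathbf s,\boldsymbol\omega)$. Using (6), $\alpha L\le1$ and $2\langle\mathbf q,\boldsymbol\chi\rangle\le\frac1{2L}\|\mathbf q\|^2+2L\|\boldsymbol\chi\|^2$, we get

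$$\|\mathbf r-\alpha\mathbf q\|^2\le\|\mathbf r\|^2-\frac{\alpha\mu}2\|\boldsymbol\delta\|^2+2\alpha L\|\boldsymbol\chi\|^2.$$

The term $\mathbf P\mathbf s^k$ is conditionally centered, with second moment at most $\sigma^2(1+nN(\alpha L))$. Together with (23), this shows that $Y_k=\mathbb E(\|\mathbf r^k\|^2+\|\boldsymbol\omega^k\|^2)$ satisfies

$$Y_{k+1}\le Y_k-\frac{\alpha\mu}2\mathbb E\|\boldsymbol\delta^k\|^2+2\alpha^2\sigma^2\big(1+nS(\alpha L)\big).$$

Since $Y_0=0$, summation gives

$$\frac1{nK}\sum_{k<2K}\mathbb E\|\boldsymbol\delta^k\|^2\le\frac{8\alpha\sigma^2}\mu\Big(\frac1n+S(\alpha L)\Big).$$

Finally, use $\|\mathbf x^k-\mathbf x^\star\|^2\le2\|\hat{\mathbf x}^k-\mathbf x^\star\|^2+2\|\boldsymbol\delta^k\|^2$. ■

## APPENDIX II: PROOF OF LEMMA 5

Both arguments use the spectral embedding method of [24]. Let $\Pi$ be the $n\times n$ projector onto the eigenvalues $0<\gamma_i<\epsilon$. Let $\pi_i$ be its $i$-th column, and put $\nu_i=\Pi_{ii}=\|\pi_i\|^2$. The average of the $\nu_i$ is $N(\epsilon)$.

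In the transitive case, every $\nu_i$ equals $\nu=N(\epsilon)$, and for every $i$,

$$\sum_jw_{ij}\|\pi_i-\pi_j\|^2=\frac2n\operatorname{tr}\big((I-W)\Pi\big)\le2\epsilon\nu.$$

Thus $\|\pi_i-\pi_j\|^2\le2\epsilon\nu/\underline w$ across every edge. If $j$ is within $r=\sqrt{\underline w/(2\epsilon)}$ hops of $i$, then $\|\pi_i-\pi_j\|^2\le\nu$, which means $\Pi_{ij}\ge\nu/2$. Hence $\nu=\sum_j\Pi_{ij}^2\ge\mathrm{vol}(r)\nu^2/4$, proving the first claim.

On a general network, suppose that $\nu_i>0$ and let $\phi=\pi_i/\sqrt{\nu_i}$. This unit vector sums to zero, and it satisfies $\phi_i=\sqrt{\nu_i}$ and $\phi^T(I-W)\phi\le\epsilon$. Take a shortest path from $i$ to the set $\{j:\phi_j<\phi_i/2\}$, and let $r$ be its length. Its first $r$ nodes have values at least $\phi_i/2$, so $r\le4/\nu_i$. Cauchy–Schwarz along the path gives $\nu_i/4\le r\epsilon/\underline w$. Therefore $\nu_i\le4\sqrt{\epsilon/\underline w}$. ■

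## APPENDIX III: PROOF OF THEOREM 5(c)

Take $d=1$, $x^0=0$, $\alpha=1/2$ and

$$f_i'(x)=x+\tfrac12|x|+\theta_i,\qquad\theta_i\sim\mathcal N(0,1)\ \text{ independently}.$$

Assumptions 2 and 5 hold with $\mu=1/2$, $L=3/2$ and $\zeta=1$.

Split the nodes into two equal groups. Let $J$ be the averaging matrix on one group, and let $\phi$ equal $n^{-1/2}$ on the first group and $-n^{-1/2}$ on the second. For $0<\eta\le1/2$, set

$$W=W_0-\eta\phi\phi^T,\qquad W_0=\mathrm{diag}\big(J,\tfrac12(I+J)\big).$$

Assumption 1 holds, with $\gamma_2=\eta$ and $\gamma_i\ge1/2$ for $i\ge3$.

Let $\delta^k=2n^{-1/2}\phi^T\mathbf x^k$ be the difference between the two group means. Then $|\mathbb E\delta^k|\le2\sqrt{\mathcal E_k}$. By (4),

$$\phi^T\mathbf B\mathbf y^k=\frac\eta{1-\eta}\sum_{t=1}^k\phi^T\mathbf x^t.$$

On a fixed network $U_k\to0$, so (10) shows that $\tilde{\mathbf x}^k$, $\mathbf p^k$ and hence $\mathbf u^k$ tend to zero in mean square. The expectation of the left side therefore tends to $-\alpha\,\mathbb E\phi^T\boldsymbol\theta=0$. This proves

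$$\sum_{k\ge1}\mathbb E\delta^k=0.\tag{24}$$

Now run the method with $W_0$. The first group performs gradient descent on its average cost, so its iterates have expected absolute value $O(n^{-1/2})$. The mean $\bar x^k$ of the second group satisfies

$$\mathbb E\bar x^{k+1}=\tfrac12\mathbb E\bar x^k-\tfrac14\mathbb E|x_n^k|.$$

Thus $\mathbb E\bar x^k\le0$ for all $k$. Moreover $\mathbb E\bar x^2\le-0.04$, because $x_n^1$ is a centered Gaussian with standard deviation at least $1/4$.

Fix $T\ge2$. Since $\|W-W_0\|=\eta$, induction in (2) shows that the runs with $W$ and $W_0$ differ by at most $C_T\eta\sqrt n$ in root mean square up to time $T$. Here $C_T$ depends only on $T$. For the run with $W$, it follows that $\sum_{k\le T}\mathbb E\delta^k\ge0.04-C_T(\eta+n^{-1/2})$. By (24),

$$\sum_{k>T}\sqrt{\mathcal E_k}\ge0.02-C_T(\eta+n^{-1/2}).$$

If (18) held for these networks, the same sum would be at most $b_T+C/(\eta\sqrt n)$, where $b_T\to0$ independently of $\eta$ and $n$. Choosing $T$ large, then $\eta$ small, and then $n$ large gives a contradiction. ■
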